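# A Quartic Law for Rounds and Queries in Hessian-Aware Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-aware zeroth-order methods minimize a function of $d$ variables whose Hessian has $k$ large eigenvalues with about $dk$ function values, requested in a few parallel rounds. These values are spent on learning the top eigenvectors, which an optimizer is not required to output. We show that this cost can be avoided only by using more rounds, and we determine the exchange rate. When the other eigenvalues are well conditioned, a shifted Nyström preconditioner uses $\tilde O(N)$ rounds and $\tilde O(dk/N^4+dN+k^2)$ values. Our main result is that the first term is necessary whenever it dominates, for all randomized algorithms and already on quadratics. More generally, if the other eigenvalues have condition number $\bar\kappa$ and the dimension is large, the optimal number of rounds with batch size $d\le b\le dk$ is $\tilde\Theta\big(\sqrt{\bar\kappa}+(dk\bar\kappa^2/b)^{1/5}\big)$.

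## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x) \tag{1.1}$$
for a $\tau$-strongly convex, $L$-smooth function that is accessible only through its values. Values are usually requested in batches, for example in black-box attacks on neural networks. An algorithm therefore has two costs: the number $N$ of rounds and the total number $Q$ of queries.

Ye et al. (2018) used curvature to reduce both costs. Suppose the $(k+1)$-th largest Hessian eigenvalue is at most $\bar\kappa\tau$. Their method `ZOHA-PW` learns the top $k$ eigenvectors by the power method and uses them as a preconditioner. Near the optimum, it halves the optimality gap with
$$N=\tilde O(\bar\kappa),\qquad Q=\tilde O(dk\bar\kappa). \tag{1.2}$$
The factor $dk$ is the size of the eigenvector matrix. The minimizer has only $d$ coordinates, however, and the published lower bounds give at most $d\sqrt{\bar\kappa}+k^2$ on this class. They leave open how far (1.2) can be improved.

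The answer depends on the number of rounds. We prove that an algorithm with $N\ge\sqrt{\bar\kappa}$ rounds needs
$$Q=\Omega\left(\frac{dk\,\bar\kappa^2}{N^4\log^8 d}\right) \tag{1.3}$$
queries, provided that this quantity is at least $dN+k^2$ and that $d\gtrsim k\bar\kappa^2$. We also give an algorithm with $\tilde O(N)$ rounds and
$$Q=\tilde O\left(\frac{dk\,\bar\kappa^2}{N^4}+dN+k^2\right). \tag{1.4}$$
In high dimension, these bounds determine the optimal number of rounds for every batch size $b$ between $d$ and $dk$:
$$N=\tilde\Theta\left(\sqrt{\bar\kappa}+\Big(\frac{dk\,\bar\kappa^2}{b}\Big)^{1/5}\right). \tag{1.5}$$
For example, let $\bar\kappa=O(1)$ and $b=d$, so that a round costs about as much as one finite-difference gradient. The guarantees for `ZOHA-PW` and for conjugate gradients are then about $k$ rounds. The optimal number is $\tilde\Theta(k^{1/5})$.

### 1.1 Main Contribution

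(i) We prove the lower bound (1.3) for arbitrary randomized algorithms with exact function values (Theorem 1). It holds even if each query is an arbitrary linear measurement of the Hessian.

(ii) It follows that, for constant $\bar\kappa$, the query complexity of `ZOHA-PW` is optimal up to logarithms among algorithms with polylogarithmically many rounds. This includes algorithms that never estimate a Hessian.

(iii) We construct an implicit Hessian approximation that attains (1.4) in the local setting of Ye et al. (Theorem 2). Hence the exponents in (1.3) are sharp, and (1.5) follows (Theorem 3).

### 1.2 Related Work

Nesterov and Spokoiny (2017) analyzed random search with Gaussian directions. Upper bounds that depend on the Hessian spectrum were given by Ye et al. (2018), Yue et al. (2023) and Ye, Chang and Chen (2025). Conjugate gradients need $O(k+\sqrt{\bar\kappa})$ gradients on our quadratics (Axelsson and Lindskog, 1986).

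Kerger (2026) and Zhang et al. (2026) proved exact-value lower bounds for nonsmooth convex functions. The closest result to ours is that of Dorn et al. (2026), who proved $\Omega(d\min\{d,\sqrt{L/\tau}\})$ for quadratics by studying Wishart laws on affine slices. Applied separately to the tail and to the top $k$ directions, it gives the terms $d\sqrt{\bar\kappa}$ and $k^2$ above. These bounds do not depend on the number of rounds. Parallel lower bounds in the style of Nemirovski (1994) allow polynomially large batches and use nonquadratic functions, whereas one batch of $O(d^2)$ values identifies a quadratic.

Our hard instance combines two known ensembles. Braverman et al. (2020) used Schur complements of Wishart matrices against matrix-vector queries. Simchowitz et al. (2018) and Kacham and Woodruff (2023) used a low-rank matrix plus Gaussian noise. The latter proved nearly logarithmic round lower bounds for recovering such a matrix from linear measurements. Here recovery is not required, and the number of rounds can be polynomial.

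Our algorithm builds on Nyström preconditioning (Frangella et al., 2023). Applying the preconditioner implicitly, with an inner solve preconditioned by the squared core matrix, is an idea of Dereziński, Musco and Yang (2024). Garg and Dereziński (2025) and Dereziński and Sidford (2025) obtained further gains in running time. The analysis of Dereziński, Musco and Yang gives condition number about $\bar\kappa d/s$ for a sketch of size $s$. We shift and compress the core, and obtain $\bar\kappa\sqrt{d/s}$ from $\tilde O(sk)$ values.

**Organization.** Section 2 fixes the model. Section 3 presents the lower bound, Section 4 the matching algorithm, and Section 5 concludes. The appendices prove the statements in the same order.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Eigenvalues are in decreasing order, and projections are orthogonal. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $d$ exceeds an absolute constant. We write $A\asymp B$ if $cB\preceq A\preceq CB$. Tildes hide powers of $\log d$ and $\log(2L/\tau)$.

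### 2.2 Properties of the Objective

The class $\mathcal F$ consists of the functions that satisfy, for all $x,y$,
$$\tau I\preceq\nabla^2f(x)\preceq LI,\qquad \lambda_{k+1}(\nabla^2f(x))\le\bar\kappa\tau,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\gamma\|x-y\|.$$
The parameters are known, and the initial point satisfies $\|x_0-x^\star\|\le\tau/(8\gamma)$. This ball contains the local convergence region in Theorem 1 of Ye et al. (2018).

### 2.3 Rounds and Queries

In each round, an algorithm chooses finitely many points and receives the exact values of $f$ there. Its choices are measurable functions of its random seed and of the answers in earlier rounds. Computation is free. An *$(N,Q)$-algorithm* always stops within $N$ rounds and $Q$ queries, and outputs an arbitrary point $\hat x$. It *succeeds* if
$$f(\hat x)-f(x^\star)\le\tfrac12\big(f(x_0)-f(x^\star)\big).$$

## 3 Lower Bound for Zeroth-Order Methods with Few Rounds

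The idea is to hide $k$ eigenvalues of size up to $\alpha$ in noise of constant norm. Their signal is amplified only along directions that receive about $d/\alpha^2$ measurements. With far fewer than $dk/\alpha^2$ queries, far fewer than $k$ directions are measured this heavily. We show that the algorithm then needs about $\sqrt{\alpha\bar\kappa}$ rounds, like an unpreconditioned Krylov method. Eliminating $\alpha$ gives (1.3).

Let $\bar\kappa\ge2$, let $m$ be an integer, and let $c_1$ be a sufficiently small absolute constant. Put
$$p=2\lceil\log d\rceil,\qquad \eta=2/\bar\kappa,\qquad \alpha=\eta m^2,\qquad \sigma=\frac{c_1d}{\alpha^2p^3}.$$
The lemmas of this section assume
$$\alpha\ge1,\qquad k\bar\kappa^2\le c_1d,\qquad Np\le m\le\frac{k}{100},\qquad \sigma\ge\max\Big\{k,\frac dk\Big\},\qquad Q\le\frac{k\sigma}{100p}. \tag{3.1}$$
In particular, $N\le k\le\sigma\le d$, $k\ge p^3$ and $\alpha\le\sqrt d$.

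Draw three independent matrices:

- $W\in\mathbb R^{d\times d}$ is symmetric Gaussian, with $\langle W,E\rangle\sim\mathcal N(0,\|E\|_F^2/d)$ for symmetric $E$.
- $U\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,1/d)$ entries.
- $M=XX^\top/k$, where $X\in\mathbb R^{k\times(k+1)}$ is standard Gaussian. The density of $M$ on the positive definite cone is proportional to $e^{-k\operatorname{tr}M/2}$.

Let $\bar W$ be $W$ with its eigenvalues clipped to $[-2,2]$, and let $t_0=\frac1d\mathbb E\operatorname{tr}(I+\bar W/20)^{-1}$. The hard instance is
$$f(x)=\tfrac12x^\top Hx-x^\top Ue_1,\qquad H=I+\frac W{20}+U\Lambda U^\top,\qquad \Lambda=\alpha M-\frac{1-\eta}{t_0}I, \tag{3.2}$$
with $x_0=0$.

### 3.1 Properties of the Hard Instance

**Lemma 1.** *With probability at least $0.95$,*
$$0.8\eta I+\alpha UMU^\top\preceq H\preceq40\alpha I,\qquad \lambda_{k+1}(H)\le1.1,\qquad f(x^\star)\le-\frac1{1600\,\eta m}.$$

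Now fix a deterministic $(N,Q)$-algorithm and give it $Ue_1$ for free. Each value of $f$ is then a linear measurement of $H$. By Gram–Schmidt, we may assume that the algorithm chooses orthonormal symmetric matrices $E_1,E_2,\dots$ and observes
$$y_i=\nu\langle E_i,U\Lambda U^\top\rangle+\xi_i,\qquad \nu=20\sqrt d,\qquad \xi_i=\sqrt d\,\langle E_i,W\rangle .$$
Given $U$ and $M$, each $E_i$ is determined by $\xi_1,\dots,\xi_{i-1}$ and is orthogonal to its predecessors. Hence the $\xi_i$ are independent standard normals.

Let $n_j$ be the number of measurements in the first $j$ rounds, and let $\Xi_j=\sum_{i\le n_j}\xi_iE_i$. The likelihood of these rounds is proportional to $e^{-h_j}$, where $h_j=\frac12\sum_{i\le n_j}(y_i-\nu\langle E_i,U\Lambda U^\top\rangle)^2$. With the transcript held fixed,
$$\nabla_Uh_j=-2\nu\,\Xi_jU\Lambda,\qquad \nabla_Mh_j=-\nu\alpha\,U^\top\Xi_jU. \tag{3.3}$$

### 3.2 Properties of the Measurements

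We first set aside the heavily measured directions. Let $Z_j=\sum_{n_{j-1}<i\le n_j}E_i^2$, so that $\sum_j\operatorname{tr}Z_j\le Q$.

**Lemma 2.** *There are projections $I=P_0\succeq P_1\succeq\dots\succeq P_N$, with $P_j$ determined by $Z_1,\dots,Z_j$, such that*
$$\sum_{j=1}^NP_jZ_jP_j\preceq\sigma I,\qquad \dim\ker P_N\le12Q/\sigma .$$

Define Krylov subspaces of $\mathbb R^k$ by
$$\mathcal K_{j,0}=\operatorname{span}(e_1)+U^\top\ker P_j,\qquad \mathcal K_{j,\ell+1}=\mathcal K_{j,\ell}+M\mathcal K_{j,\ell},$$
and let $\Pi_{j,\ell}$ project onto $\mathcal K_{j,\ell}^\perp$. These subspaces are used only in the analysis. By (3.1) and Lemma 2, $\dim\mathcal K_{N,p}\le k/4$.

The next lemma is the main step. The prior log-density of $M$ has gradient $-\frac k2I$. Outside $\mathcal K_{j,p}$, all the measurements together change this gradient by at most half its size.

**Lemma 3.** *For every $j$, the matrix $\Gamma_j=\nu\alpha\,\Pi_{j,p}U^\top\Xi_jU\Pi_{j,p}$ satisfies*
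$$\mathbb E\big(\|\Gamma_j\|-k/4\big)_+\le d^{-3}.$$

### 3.3 Progress per Round

Two properties of Wishart matrices survive a perturbation of this size.

**Lemma 4.** *Let $S$ be a random positive definite $k'\times k'$ matrix with density proportional to $e^{-k\operatorname{tr}S/2-h(S)}$, where $h\ge0$ is a polynomial. Suppose $\mathbb E(\|\nabla h(S)\|-k/4)_+\le k/16$, and fix $r\in\mathbb R^{k'}$.*

*(a) With probability at least $3/5$, $r^\top S^{-1}r\ge k\|r\|^2/16$.*

*(b) Let $F$ be a fixed matrix with at most $k'-k/2$ orthonormal columns, and let $\delta=SF(F^\top SF)^{-1}F^\top r$. For every $a>0$,*
$$\mathbb E\Big[r^\top F(F^\top SF)^{-1}F^\top r\cdot\mathbf 1\{\|\delta\|^2\le a\}\Big]\le2a .$$

We apply Lemma 4 to Gaussian elimination on $Mz=e_1$ along the subspaces $\mathcal K_{j,\ell}$. Part (a) keeps the residual bounded. Part (b) then bounds the expected gain from each block by a constant, even for large blocks.

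**Lemma 5.** *With probability at least $0.95$, the vector $z=U^\top\hat x$ satisfies*
$$2e_1^\top z-z^\top Mz\le C_2Np,$$
*where $C_2$ is an absolute constant.*

### 3.4 Query Complexity Analysis

Comparing Lemmas 1 and 5, with $m$ a large multiple of $Np$, gives our main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\bar\kappa\ge2$, $k\bar\kappa^2\le cd$ and $N\ge\sqrt{\bar\kappa}$, and suppose that*
$$Q_\star:=\frac{dk\,\bar\kappa^2}{N^4\log^8d}\ \ge\ dN+k^2 .$$
*For every randomized $(N,cQ_\star)$-algorithm, there is a quadratic on which it succeeds with probability at most $1/10$, and whose Hessian satisfies*
$$\tau I\preceq H\preceq C\tau N^2\log^2d\cdot I,\qquad \lambda_{k+1}(H)\le\bar\kappa\tau .$$
*This remains true if $\nabla f(x_0)$ is free and each query is an arbitrary linear measurement of $H$.*

**Remark 1.** Rescaling puts the minimizer arbitrarily close to $x_0$, so the bound applies to local convergence. For constant $\bar\kappa$ and polylogarithmic $N$, it gives $Q=\tilde\Omega(dk)$ whenever $k$ and $d/k$ exceed a suitable power of $\log d$. Larger $k$ is also covered, because $\mathcal F$ grows with $k$. This matches (1.2).

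## 4 Implicit Hessian Approximation

To attain the lower bound, we run the power method on a random subspace of dimension $s$. There, the tail of the Hessian is close to a multiple of the identity, which we subtract. The extension back to $\mathbb R^d$ is never formed explicitly.

Let $H=\nabla^2f(x_0)$. For unit vectors $u,v$ and a step $\mu>0$, we estimate $u^\top Hv$ by
$$\frac{f(x_0+\mu u+\mu v)-f(x_0+\mu u)-f(x_0+\mu v)+f(x_0)}{\mu^2},$$
and we estimate gradients by central differences. Both formulas are exact for quadratics. A product $Hv$ costs $O(d)$ queries in one round. For $\Omega\in\mathbb R^{d\times s}$, a product $\Omega^\top H\Omega v$ costs only $O(s)$.

### 4.1 Shifted Nyström Based Hessian Approximation

Let $C_0$ be a large absolute constant.

**Algorithm 1.** The input is an integer $s$ with $C_0k\le s\le d$. Put $\beta=C_0\bar\kappa\tau\sqrt{d/s}$.

1. Draw $\Omega\in\mathbb R^{d\times s}$ with independent $\mathcal N(0,1/s)$ entries, and a standard Gaussian $\Psi\in\mathbb R^{s\times k}$.
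2. Compute the smallest eigenvalue $\zeta$ of the leading $(k+1)\times(k+1)$ block of $\Omega^\top H\Omega$. Define $J=\Omega^\top H\Omega-\zeta I$.
3. For $q=\lceil C_0\log d\rceil$, compute $J^q\Psi$ and an orthonormal basis $V$ of its range.
4. Compute $\Phi=V(V^\top JV)V^\top+10\beta I$.
5. Return $(\Omega,\Phi)$. This pair represents $\tilde H=Y\Phi^{-1}Y^\top+\beta I$, where $Y=H\Omega$.

The algorithm takes $O(\log d)$ rounds and $O(sk\log d)$ queries.

**Lemma 6.** *If the products are exact, then with probability at least $0.9$,*
$$\tilde H\asymp H+\beta I\qquad\text{and}\qquad \beta\Phi+Y^\top Y\asymp\Phi^2 .$$

The first relation gives a preconditioned condition number of $O(\beta/\tau)$. The second lets us apply $\tilde H^{-1}$ with logarithmically many products by $H$.

### 4.2 Local Convergence

**Theorem 2.** *For every $N\ge\sqrt{\bar\kappa}$ and $0<\epsilon\le1/2$, there is an algorithm with $\tilde O(N\log\frac1\epsilon)$ rounds and*
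$$\tilde O\left(\frac{dk\,\bar\kappa^2}{N^4}+k^2+dN\log\frac1\epsilon\right)$$
*queries with the following guarantee. For sufficiently small $\mu$ and every $f\in\mathcal F$, with probability at least $0.9$,*
$$f(\hat x)-f(x^\star)\le\epsilon\big(f(x_0)-f(x^\star)\big)+\Delta_\mu .$$
*Here $\Delta_\mu\to0$ as $\mu\to0$, uniformly over $\mathcal F$, and $\Delta_\mu=0$ for quadratics.*

### 4.3 Iteration Complexity for a Given Batch Size

Let $N_b$ be the least number of rounds of at most $b$ queries needed to succeed, with probability $2/3$, on every quadratic in $\mathcal F$.

**Theorem 3.** *Let $\bar\kappa\ge2$, $d\ge k^2+k\bar\kappa^{5/2}$ and $L/\tau\ge d$. For $d\le b\le dk$,*
$$N_b=\tilde\Theta\left(\sqrt{\bar\kappa}+\Big(\frac{dk\,\bar\kappa^2}b\Big)^{1/5}\right).$$

By Theorem 2, the same rate is attained on all of $\mathcal F$, up to the term $\Delta_\mu$.

## 5 Conclusion

For a well-conditioned tail, the $dk$ queries of Hessian-aware zeroth-order optimization are necessary at polylogarithmic depth. Further rounds reduce this cost by their fourth power, and no faster, until it reaches $dN+k^2$.

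The bounds match only up to logarithms. The lower bound assumes $\bar\kappa\lesssim\sqrt{d/k}$. We do not claim that the term $dN$ is necessary, and Theorem 3 does not cover batches smaller than $d$.

## A Proof of Section 3

### A.1 Important Lemmas

The following facts are standard. Part (b) is the Hanson–Wright inequality with a net. Part (c) is the Chevet–Gordon inequality with Gaussian concentration.

**Lemma 7** (Edelman, 1988; Tropp, 2015; Vershynin, 2018). *Let $G\in\mathbb R^{n\times r}$ and $u\in\mathbb R^n$ be standard Gaussian.*

*(a) $\mathbb P(\|G\|>\sqrt n+\sqrt r+t)\le e^{-t^2/2}$. If $n=r$, then $\mathbb P(\|G^{-1}\|>t\sqrt r)\le C/t$.*

*(b) For fixed symmetric $B$, with probability at least $0.999$,*
$$\|G^\top BG-(\operatorname{tr}B)I\|\le C(\sqrt r\|B\|_F+r\|B\|).$$

*(c) If $\phi$ is a seminorm with $\phi(x)\le a\|x\|$, and $1\le q\le r$, then*
$$\Big\|\sup_{\|w\|=1}\phi(Gw)\Big\|_{L^q}\le\mathbb E\phi(u)+Ca\sqrt r.$$

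*(d) An $n_1\times n_2$ matrix $T$ with centered, jointly Gaussian entries satisfies $\mathbb E\|T\|\le\sqrt{2v\log(n_1+n_2)}$, where $v=\max\{\|\mathbb ETT^\top\|,\|\mathbb ET^\top T\|\}$.*

We also need a martingale bound in which the projections may depend on the whole process.

**Lemma 8.** *Let $B_i$ be a finite predictable sequence of matrices with at most $d$ rows and columns, and let $\xi_i$ be standard normal given the past. For arbitrary random projections $P,\Pi$, put*
$$V^2=\max\Big\{\Big\|P\sum_iB_iB_i^\top P\Big\|,\ \Big\|\Pi\sum_iB_i^\top B_i\Pi\Big\|\Big\}.$$
*If $q\in\{p/2,p\}$, $\|V\|_{L^q}\le v$ and $\|V\|_{L^{2q}}\le d^2v$, then $\|P\sum_i\xi_iB_i\Pi\|_{L^q}\le Cpv$.*

*Proof.* Let $\mathcal B_i=\begin{pmatrix}0&B_i\\B_i^\top&0\end{pmatrix}$. For $\theta>0$, put
$$X_\theta=\lambda_{\max}\Big(\theta\sum_i\xi_i\mathcal B_i-\frac{\theta^2}2\sum_i\mathcal B_i^2\Big)_+ .$$
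The trace exponential of the matrix in parentheses is a supermartingale (Tropp, 2011), so $\mathbb P(X_\theta>x)\le2de^{-x}$ for $x\ge0$. Testing that matrix on vectors in the ranges of $P$ and $\Pi$ gives
$$\Big\|P\sum_i\xi_iB_i\Pi\Big\|\le\frac{\theta V^2}2+\frac{X_\theta}\theta .$$
Let $\theta_t=p/(2^tv)$ for $0\le t\le\lceil4\log_2d\rceil$. Use the least $t$ with $V\le2^tv$, or the largest $t$ if there is none. Then $2^tv\le2V+v$, and the right side is at most
$$pV+\frac{pV^2}{d^4v}+2p(2V+v)+\sum_t\frac{2^tv}p\,(X_{\theta_t}-2p^2)_+ .$$
Finally, $\|(X_\theta-2p^2)_+\|_{L^q}\le(2de^{-2p^2}q!)^{1/q}\le Cpd^{-4}$ and $\sum_t2^t\le4d^4$. Each of the four terms therefore has $L^q$ norm at most $Cpv$. ∎

The last tool is the synchronous coupling of diffusions; see, for example, Huggins and Zou (2017).

**Lemma 9.** *Let $Z$ have density proportional to $e^{-d|z|^2/2-h(z)}$ on a Euclidean space, where $h\ge0$ is a polynomial of degree at most four. There is a coupling $Z=G+D$ with $G\sim\mathcal N(0,I/d)$ such that, for every norm and every $q\ge1$,*
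$$\|D\|_{L^q}\le\|\nabla h(Z)\|_{L^q}/d.$$

*Proof.* Consider the Langevin diffusion
$$\mathrm dZ_t=-\big(Z_t+\nabla h(Z_t)/d\big)\,\mathrm dt+\sqrt{2/d}\,\mathrm dB_t .$$
The Laplacian of the potential $d|z|^2/2+h$ grows at most quadratically. The potential is thus a Lyapunov function, and there is no explosion. The law of $Z$ is stationary. For the stationary process indexed by $\mathbb R$, variation of constants gives
$$Z_0=\sqrt{2/d}\int_{-\infty}^0e^t\,\mathrm dB_t-\frac1d\int_{-\infty}^0e^t\,\nabla h(Z_t)\,\mathrm dt .$$
The first term is $\mathcal N(0,I/d)$. Apply Minkowski's inequality to the second. ∎

### A.2 Proof of Lemma 1

Put $A=I+W/20$. With probability $1-o(1)$ we have $\|W\|\le2$, $\|U\|\le2$ and $\|M\|\le9$. Then $0.9I\preceq A\preceq1.1I$. Since $H\preceq A+\alpha UMU^\top$, both upper bounds on the spectrum follow.

The function $\frac1d\operatorname{tr}(I+\bar W/20)^{-1}$ is $d^{-1/2}$-Lipschitz in the Frobenius norm of $W$, so its variance is at most $d^{-2}$. Together with Lemma 7(b), this shows that with probability at least $0.98$,
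$$\|t_0^{-1}U^\top A^{-1}U-I\|\le C\sqrt{k/d}\le\eta/10 .$$
Let $H_0=A-\frac{1-\eta}{t_0}UU^\top$, so that $H=H_0+\alpha UMU^\top$. Because $(1-\eta)(1+\eta/10)\le1-0.9\eta$, we get $H_0\succeq0.9\eta A\succeq0.8\eta I$.

For $z\in\mathbb R^k$, the point $x=A^{-1}U(U^\top A^{-1}U)^{-1}z$ satisfies $U^\top x=z$ and
$$x^\top H_0x\le\frac1{t_0}\Big(\frac1{1-\eta/10}-1+\eta\Big)\|z\|^2\le2\eta\|z\|^2 .$$
Hence $x^\top Hx\le\eta(2\|z\|^2+m^2z^\top Mz)$.

We choose $z$ by Householder bidiagonalization (Dumitriu and Edelman, 2002). There is an orthogonal $O$ with $Oe_1=e_1$ such that
$$(Ov)^\top M(Ov)=\frac1k\sum_{i=1}^k(a_iv_i+b_iv_{i+1})^2,$$
where $a_i\sim\chi_{k+2-i}$ and $b_i\sim\chi_{k-i}$ are independent and $b_k=0$. Set
$$\omega_1=1,\qquad \omega_{i+1}=-\omega_ia_i/b_i,\qquad v_i=\omega_i\Big(1-\frac{i-1}m\Big)_+,\qquad z=Ov .$$
Then $a_iv_i+b_iv_{i+1}$ equals $a_i\omega_i/m$ for $i\le m$ and vanishes for $i>m$. For $i\le m\le k/100$,
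$$\mathbb E\omega_i^2=\prod_{l<i}\frac{k+2-l}{k-2-l}\le2 .$$
Thus $\mathbb E\|z\|^2\le2m$ and $\mathbb E\,m^2z^\top Mz\le4m$. By Markov's inequality, $x^\top Hx\le800\eta m$ outside a further event of probability $0.01$. Since $x^\top Ue_1=1$, we conclude that
$$\min_tf(tx)=-\frac1{2x^\top Hx}\le-\frac1{1600\eta m}.\qquad∎$$

### A.3 Proof of Lemma 2

We use a barrier in the manner of Batson et al. (2012). Let $D_j=(\sigma I-\sum_{t\le j}P_tZ_tP_t)^{-1}$. To obtain $P_j$, start with $P=P_{j-1}$ and delete directions from its range in two stages.

1. While $\|PZ_jP\|>\sigma/4$, delete a top eigenvector of $PZ_jP$.
2. While $\|PD_{j-1}P\|>2/\sigma$, delete a top eigenvector of $PD_{j-1}P$.

The first stage makes at most $4\operatorname{tr}Z_j/\sigma$ deletions, hence at most $4Q/\sigma$ over all rounds.

Put $Y=(P_jZ_jP_j)^{1/2}$. Then $\|YD_{j-1}Y\|\le1/2$. By the Woodbury identity, $D_j$ is positive definite and
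$$D_{j-1}\preceq D_j\preceq D_{j-1}+2D_{j-1}Y^2D_{j-1}.$$
Therefore
$$\operatorname{tr}P_j(D_j-D_{j-1})P_j\le2\|P_jD_{j-1}P_j\|^2\operatorname{tr}Y^2\le8\operatorname{tr}Z_j/\sigma^2 .$$
The potential $\operatorname{tr}P(D-I/\sigma)P$ starts at zero and is always nonnegative. Updates of $D$ raise it by at most $8Q/\sigma^2$ in total. No deletion raises it, and each deletion in the second stage lowers it by at least $1/\sigma$. The second stage thus makes at most $8Q/\sigma$ deletions. ∎

### A.4 Proof of Lemma 3

Until the last step, fix $M$ with $\|M\|\le9$, so that $\|\Lambda\|\le11\alpha$. The projections $\Pi_{j,\ell}$ decrease with $j$. By their definition,
$$U\Pi_{j,\ell}=P_jU\Pi_{j,\ell},\qquad \Lambda\Pi_{j,\ell+1}=\Pi_{j,\ell}\Lambda\Pi_{j,\ell+1}. \tag{A.1}$$

Let $j(i)$ be the round of measurement $i$, and let $\bar E_i=P_{j(i)}E_iP_{j(i)}$. Lemma 2 gives $\sum_i\bar E_i^2\preceq\sigma I$. For a fixed $j$ and $i\le n_j$, let $F_i=P_jE_iP_j$. Then $\sum_iF_i^2\preceq\sigma I$. By Bessel's inequality, $\sum_i\langle F_i,Y\rangle^2\le\|Y\|_F^2$ for every $Y$.

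For $Z,Z'\in\mathbb R^{d\times k}$, define the following quantities, with suprema over unit vectors:
$$\mathsf a_j(Z)^2=\sup_w\sum_{i\le n_j}\|\bar E_iP_jZw\|^2,\qquad \mathsf b_j(Z)^2=\sup_{x,w}\sum_{i\le n_j}(x^\top F_iZw)^2,$$
$$\mathsf c_j(Z',Z)^2=\sup_{w',w}\sum_{i\le n_j}\big((Z'w')^\top F_iZw\big)^2,\qquad \mathsf n_j=\max\{\mathsf a_j,\sqrt k\,\mathsf b_j\}.$$
Each is a seminorm in each argument, and $\mathsf c_j$ is symmetric. Since $k\le\sigma$,
$$\mathsf b_j(Z)\le\|Z\|,\qquad \mathsf n_j(Z)\le\sqrt\sigma\|Z\|,\qquad \mathsf c_j(Z',Z)\le\|Z'\|\,\mathsf b_j(Z). \tag{A.2}$$
We show that, for these seminorms, $U\Pi_{j,p}$ obeys the same bounds as a Gaussian matrix independent of the queries. Put $g=\sqrt{p\sigma k/d}$, which is at least $1$.

**Step 1: an independent Gaussian matrix.** Fix the queries, and let $G\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/d)$ entries. We claim that
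$$\|\mathsf n_j(G)\|_{L^p}\le Cg,\qquad \|\mathsf c_j(G,G)\|_{L^p}\le Cg/\sqrt d. \tag{A.3}$$

Lemma 7(c) gives $\|\mathsf a_j(G)\|_{L^p}\le\sqrt{Q/d}+C\sqrt{\sigma k/d}\le Cg$.

Next let $T(u)=[F_1u,\dots,F_{n_j}u]$, so that $\mathsf b_j(G)=\sup_w\|T(Gw)\|$ and $\|T(u)\|\le\|u\|$. For $u\sim\mathcal N(0,I/d)$, we have $\mathbb ETT^\top\preceq(\sigma/d)I$ and $\mathbb ET^\top T\preceq I/d$. Lemma 7(d) gives $\mathbb E\|T(u)\|\le C\sqrt{p\sigma/d}$. Lemma 7(c) then gives $\|\mathsf b_j(G)\|_{L^p}\le Cg/\sqrt k$.

Let $G'$ be an independent copy of $G$. Apply Lemma 7(c) first to $G'$ given $G$, and then to $G$ given $u$:
$$\begin{aligned}\|\mathsf c_j(G',G)\|_{L^p}&\le\mathbb E_u\Big\|\sup_w\|T(u)^\top Gw\|\Big\|_{L^p(G)}+C\sqrt{k/d}\,\|\mathsf b_j(G)\|_{L^p}\\&\le\frac{\mathbb E\|T(u)\|_F}{\sqrt d}+C\sqrt{k/d}\,\big(\mathbb E\|T(u)\|+\|\mathsf b_j(G)\|_{L^p}\big)\le\frac{Cg}{\sqrt d}.\end{aligned}$$
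Here we used $\mathbb E\|T(u)\|_F\le\sqrt{Q/d}$.

Now $\mathsf c_j(G,G)$ is a norm of the array $(G^\top F_iG)_i$. The mean of this array has norm $(\sum_i(\operatorname{tr}F_i)^2)^{1/2}/d\le1/\sqrt d$. By Jensen's inequality, the centered array is no larger in $L^p$ than the array
$$G^\top F_iG-G'^\top F_iG'=G_+^\top F_iG_-+G_-^\top F_iG_+,\qquad G_\pm=(G\pm G')/\sqrt2 .$$
Since $G_+$ and $G_-$ are independent copies of $G$, (A.3) follows. The bounds also hold for $P_jG\Pi$ in place of $G$, for any fixed projection $\Pi$.

**Step 2: the gradient in $U$.** Let
$$\rho_\ell=\max_{j\le N}\mathsf n_j(U\Pi_{j,\ell}),\qquad v_\ell=\max\{\|\rho_\ell\|_{L^p},g\}.$$
Fix $j$. Apply Lemma 8 with $P=P_j$, $\Pi=\Pi_{j,\ell}$, and $B_i=\bar E_iU\Pi_{j(i),\ell}$ for $i\le n_j$, with $B_i=0$ afterwards. Given $U$, these matrices are predictable, because all queries of a round precede its answers. By (A.1),
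$$P\sum_i\xi_iB_i\Pi=P_j\Xi_jU\Pi_{j,\ell},\qquad \Big\|\Pi\sum_iB_i^\top B_i\Pi\Big\|=\mathsf a_j(U\Pi_{j,\ell})^2\le\rho_\ell^2 .$$

For the other variance, take an orthonormal basis $(w_a)$ that diagonalizes the nested projections $\Pi_{1,\ell},\dots,\Pi_{j,\ell}$. Let $j_a\le j$ be the last index whose range contains $w_a$, and omit $a$ if there is none. For a unit vector $x$ in the range of $P_j$,
$$\sum_{i\le n_j}\|B_i^\top x\|^2=\sum_a\sum_{i\le n_{j_a}}(x^\top E_iUw_a)^2\le\sum_a\mathsf b_{j_a}(U\Pi_{j_a,\ell})^2\le\rho_\ell^2. \tag{A.4}$$
The first inequality holds because $x$ and $Uw_a$ both lie in the range of $P_{j_a}$.

Thus $V\le\rho_\ell$. The bound $\rho_\ell\le\sqrt d\|U\|$ verifies the $L^{2p}$ hypothesis, and we obtain
$$\|P_j\Xi_jU\Pi_{j,\ell}\|_{L^p}\le Cpv_\ell. \tag{A.5}$$

**Step 3: contraction.** Condition on $Ue_1$ and on the transcript of the first $j$ rounds. This fixes $P_j$. Next condition on $(I-P_j)U$, which fixes $\Pi=\Pi_{j,\ell+1}$, and then on $U(I-\Pi)$.

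The remaining block $Z=U\Pi$ has density proportional to $e^{-d\|Z\|_F^2/2-h_j}$ on the space $\{Z:Z=P_jZ\Pi\}$. By (3.3) and (A.1), the gradient of $h_j$ on this space is
$$-2\nu\,(P_j\Xi_jU\Pi_{j,\ell})\,\Lambda\Pi .$$
Apply Lemma 9 conditionally, average, and use (A.5). This gives a coupling $U\Pi_{j,\ell+1}=G+D$ in which $G$ satisfies (A.3) and
$$\|D\|_{L^p}\le\frac{C\alpha p\,v_\ell}{\sqrt d}=\frac{C\sqrt{c_1}\,v_\ell}{\sqrt{p\sigma}}. \tag{A.6}$$
By (A.2), $\|\mathsf n_j(U\Pi_{j,\ell+1})\|_{L^p}\le Cg+C\sqrt{c_1}\,v_\ell$. Taking the maximum over $j$ costs a factor $N^{1/p}\le e$. For small $c_1$, therefore,
$$v_{\ell+1}\le Cg+v_\ell/2 .$$
Since $v_0\le C\sqrt d+g$, it follows that $v_{p-1}\le Cg$.

**Step 4: the gradient in $M$.** For $\ell=p-1$, (A.6) gives $\|D\|_{L^p}\le C\sqrt{k/d}$. By (A.2), (A.3) and Hölder's inequality,
$$\|\mathsf c_j(U\Pi_{j,p},U\Pi_{j,p})\|_{L^{p/2}}\le\|\mathsf c_j(G,G)\|_{L^p}+2\|\mathsf b_j(G)\|_{L^p}\|D\|_{L^p}+\|D\|_{L^p}^2\le\frac{Cg}{\sqrt d}.$$
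Apply Lemma 8 with $P=\Pi=\Pi_{j,p}$ and $B_i=\Pi_{j(i),p}U^\top E_iU\Pi_{j(i),p}$ for $i\le n_j$. Expand as in (A.4), now with $x=Uw$ for a unit vector $w$ in the range of $\Pi_{j,p}$. This gives
$$V\le\sqrt k\,\max_{t\le j}\mathsf c_t(U\Pi_{t,p},U\Pi_{t,p}).$$
Hence we may take $v=Cg\sqrt{k/d}$. The bound $V\le\sqrt k\|U\|^2$ verifies the higher-moment hypothesis. For small $c_1$,
$$\|\Gamma_j\|_{L^{p/2}}\le C\nu\alpha p\,g\sqrt{k/d}\le C\sqrt{c_1}\,k\le e^{-5}k/4 .$$
Using $(x-a)_+\le a(x/a)^{p/2}$, we get $\mathbb E[(\|\Gamma_j\|-k/4)_+\mid M]\le kd^{-5}/4$.

It remains to treat $\|M\|>9$, an event of probability at most $e^{-ck}\le e^{-cp^3}$. We always have $\|\Gamma_j\|\le\nu\alpha\sqrt d\,\|U\|^2\|W\|_F$. This bound is independent of $M$ and has expectation at most $d^C$. The event thus contributes at most $d^{-4}$. ∎

### A.5 Proof of Lemma 4

Write $\Delta=(\|\nabla h(S)\|-k/4)_+$.

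(a) We may assume that $r$ is the last basis vector. Then $\theta=1/(r^\top S^{-1}r)$ is the last diagonal entry of $S$ minus a function of the other entries. Given those entries, $\theta$ has density proportional to $e^{-\psi(\theta)}$ on $(0,\infty)$, where
$$\psi'=k/2+r^\top\nabla h(S)\,r\ge k/4-\Delta .$$
Integrate by parts against $\min\{\theta,16/k\}$, which vanishes at zero:
$$\mathbb P(\theta<16/k)=\mathbb E\big[\min\{\theta,16/k\}\,\psi'\big]\ge4\,\mathbb P(\theta\ge16/k)-1 .$$
Hence $\mathbb P(\theta<16/k)\ge3/5$.

(b) Let $F$ have $l$ columns, and assume that $v=F^\top r$ is nonzero. In a basis that starts with these columns, write
$$S=\begin{pmatrix}A&AK^\top\\KA&S'+KAK^\top\end{pmatrix},\qquad A\succ0,\quad S'\succ0 .$$
The Jacobian of this parametrization is $(\det A)^{k'-l}$, and $\delta=(v,Kv)$ depends only on $K$.

Moving $A$ in direction $vv^\top$ moves $S$ in direction $\delta\delta^\top$. Along each such line, the density vanishes at the boundary and at infinity. Integration by parts gives
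$$(k'-l)\,\mathbb E[v^\top A^{-1}v\mid K]=\mathbb E\big[\delta^\top(\tfrac k2I+\nabla h(S))\delta\mid K\big].$$
Multiply by $\mathbf 1\{\|\delta\|^2\le a\}$ and take expectations. The right side is at most $a(k/2+k/4+k/16)\le ak$, while $k'-l\ge k/2$. ∎

### A.6 Proof of Lemma 5

Set $\mathcal K_{0,p}=\{0\}$, $\Gamma_0=0$ and $T=N(p+1)+1$. Define an increasing chain by $\mathcal V_0=\{0\}$,
$$\mathcal V_{(j-1)(p+1)+\ell+1}=\mathcal K_{j-1,p}+\mathcal K_{j,\ell}\qquad(1\le j\le N,\ 0\le\ell\le p),$$
and $\mathcal V_T=\mathcal K_{N,p}+\operatorname{span}(U^\top\hat x)$. All these spaces have dimension at most $k/2$.

For an index $t$, write $j=\lfloor t/(p+1)\rfloor$, so that $\mathcal V_t\supseteq\mathcal K_{j,p}$. Let $\mathcal G_t$ be generated by $U$, the answers of the first $j$ rounds, and the products $Mv$ for $v\in\mathcal V_t$. This is a filtration. The space $\mathcal V_{t+1}$ is $\mathcal G_t$-measurable, because those answers determine $P_{j+1}$, or $\hat x$ if $j=N$.

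Let $V_t$ be an orthonormal basis of $\mathcal V_t$, and let $A_t=V_t(V_t^\top MV_t)^{-1}V_t^\top$. Define the Schur complement, the residual and the gain by
$$S_t=M-MA_tM,\qquad r_t=e_1-MA_te_1,\qquad R_t=e_1^\top A_te_1=\max_{z\in\mathcal V_t}(2e_1^\top z-z^\top Mz).$$
We regard $S_t$ and $r_t$ as living on $\mathcal V_t^\perp$. If $F$ is an orthonormal basis of $\mathcal V_{t+1}\cap\mathcal V_t^\perp$, block elimination gives
$$\begin{aligned}e_1^\top M^{-1}e_1&=R_t+r_t^\top S_t^{-1}r_t,\\R_{t+1}-R_t&=r_t^\top F(F^\top S_tF)^{-1}F^\top r_t,\\r_t-r_{t+1}&=S_tF(F^\top S_tF)^{-1}F^\top r_t.\end{aligned} \tag{A.7}$$

We next identify the conditional law of $S_t$. Each revealed product is a linear function of $M$ chosen from the past, so it restricts the density to an affine slice. Each answer $y_i$ multiplies the density by its likelihood. Moreover, $M-S_t$ is $\mathcal G_t$-measurable. By induction, the density of $S_t$ given $\mathcal G_t$ is proportional to $e^{-k\operatorname{tr}S/2-h_j}$ on the positive definite cone of $\mathcal V_t^\perp$. By (3.3), $\|\nabla_Sh_j\|\le\|\Gamma_j\|$.

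Thus Lemma 4 applies conditionally on $\mathcal G_t$, on the event
$$\mathcal A_t=\big\{\mathbb E[(\|\Gamma_j\|-k/4)_+\mid\mathcal G_t]\le k/16\big\}.$$
By Lemma 3 and a union bound, all the events $\mathcal A_t$ hold with probability at least $0.99$.

The variable $k/(e_1^\top M^{-1}e_1)$ is $\chi^2_2$. So $\mathcal B=\{e_1^\top M^{-1}e_1>100k\}$ has probability at most $1/200$. By Doob's inequality, with probability at least $0.99$ we have $\mathbb P(\mathcal B\mid\mathcal G_t)<1/2$ for all $t$. Let $\mathcal E$ be the intersection of this event with all the $\mathcal A_t$.

The residual $r_t$ is $\mathcal G_t$-measurable. On $\mathcal E$, Lemma 4(a) and the first line of (A.7) force $k\|r_t\|^2/16\le100k$. That is, $\|r_t\|\le40$ for every $t$. Lemma 4(b) now gives
$$\mathbb E[R_T\mathbf 1_{\mathcal E}]\le\sum_{t<T}\mathbb E\Big[\mathbf 1_{\mathcal A_t}(R_{t+1}-R_t)\,\mathbf 1\{\|r_t-r_{t+1}\|^2\le6400\}\Big]\le12800\,T .$$
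By Markov's inequality, $R_T\le CT$ with probability at least $0.95$. Since $U^\top\hat x\in\mathcal V_T$, the lemma follows. ∎

### A.7 Proof of Theorem 1

Take $m=C_1Np$ for a positive integer constant $C_1>1600C_2$. We first check (3.1).

Since $N^2\ge\bar\kappa$, we have $\alpha\ge1$. The inequality $Q_\star\ge dN$ implies $k\ge N\log^8d\ge100m$. Also
$$k\sigma=\frac{c_1dk\bar\kappa^2}{4C_1^4N^4p^7}\ge c'p\,Q_\star$$
for an absolute $c'>0$. For large $d$, this is at least $Q_\star\ge\max\{d,k^2\}$. The remaining conditions hold if $c\le\min\{c_1,c'/100\}$.

Fix the seed of the algorithm. With probability at least $0.9$, the conclusions of Lemmas 1 and 5 both hold. For $z=U^\top\hat x$, we then have
$$f(\hat x)\ge\frac\alpha2z^\top Mz-e_1^\top z\ge-\frac{R_T}{2\alpha}\ge-\frac{C_2Np}{2\eta m^2}>-\frac1{3200\,\eta m}\ge\frac{f(x^\star)}2 .$$
The second inequality uses $\alpha z\in\mathcal V_T$, and the third is the bound on $R_T$ proved in Section A.6. Since $f(0)=0$, the algorithm fails.

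On the same event, with $\tau=0.8\eta$, we have $\tau I\preceq H\preceq50m^2\tau I$ and $\lambda_{k+1}(H)\le\bar\kappa\tau$. Averaging over the seed yields one admissible $f$ on which the failure probability is at least $0.9$. Scaling gives any prescribed $\tau$. The proof used only that the queries are linear measurements of $H$, and $\nabla f(0)=-Ue_1$ was given for free. ∎

## B Proof of Section 4

Throughout this appendix, we normalize $\tau=1$.

### B.1 Proof of Lemma 6

Write $H=H_1+H_2$, where $H_1$ carries the top $k$ eigenvalues, so that $0\preceq H_2\preceq\bar\kappa I$. For large $C_0$, Lemma 7(a,b) shows that with probability at least $0.99$,
$$\bar\kappa\|\Omega\|\le\beta,\qquad \Big\|\Omega^\top H_2\Omega-\frac{\operatorname{tr}H_2}sI\Big\|\le\beta,\qquad \tfrac12\|x\|^2\le\|\Omega^\top x\|^2\le2\|x\|^2 \tag{B.1}$$
for all $x$ in the range of $H_1$.

The matrix $X=\Omega^\top H_1\Omega$ is positive semidefinite and has rank at most $k$. Its leading $(k+1)\times(k+1)$ block is singular. Hence $|\zeta-\operatorname{tr}H_2/s|\le\beta$ and $\|J-X\|\le2\beta$. At most $k$ eigenvalues of $J$ exceed $2\beta$ in absolute value.

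We analyze the power step as in Halko et al. (2011). Let $V_k$ contain the $k$ dominant eigenvectors of $J$, and let $\Theta=(V_k^\top\Psi)^{-1}V_k^\top$. By Lemma 7(a), with probability at least $0.99$, both $\|\Psi\|$ and $\|\Theta\|$ are at most $C\sqrt d$. Since $V_k^\top(I-\Psi\Theta)=0$,
$$\|(I-VV^\top)J^q\|\le\|J^q-J^q\Psi\Theta\|\le(1+Cd)(2\beta)^q\le\tfrac12(3\beta)^q. \tag{B.2}$$
For a unit vector $x$, Jensen's inequality gives $\|Jx\|^q\le\|J^qx\|$. Thus $\|J(I-VV^\top)\|\le3\beta$, and $\|VV^\top JVV^\top-X\|\le8\beta$. With room to spare,
$$\beta I\preceq\Phi-X\preceq20\beta I. \tag{B.3}$$
The rest of the proof uses only (B.1) and (B.3).

Let $Y_1=H_1\Omega$. Since $\|Y-Y_1\|\le\beta$ and $\Phi\succeq\beta I$,
$$\tilde H\asymp Y_1\Phi^{-1}Y_1^\top+\beta I\asymp Y_1(X+\beta I)^{-1}Y_1^\top+\beta I .$$
For $B=H_1^{1/2}\Omega$, we have $X=B^\top B$ and $BB^\top\succeq H_1/2$. Hence the positive semidefinite matrix
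$$Y_1(X+\beta I)^{-1}Y_1^\top=H_1-\beta H_1^{1/2}(BB^\top+\beta I)^{-1}H_1^{1/2}$$
lies between $H_1-2\beta I$ and $H_1$. This proves $\tilde H\asymp H_1+\beta I\asymp H+\beta I$.

Finally, (B.1) gives $\|Xv\|=\|\Omega^\top Y_1v\|\asymp\|Y_1v\|$. By (B.3),
$$\|\Phi v\|\asymp\|Xv\|+\beta\|v\|\asymp\|Yv\|+\beta\|v\| .$$
Together with $\beta^2I\preceq\beta\Phi\preceq\Phi^2$, this gives $\beta\Phi+Y^\top Y\asymp\Phi^2$. ∎

### B.2 Proof of Theorem 2

First suppose that the finite differences are exact. We construct a linear map $\mathcal S$ with $\|I-\mathcal SH\|\le1/16$.

If $C_0k>d$, compute $H$ with $O(k^2)$ queries and take $\mathcal S=H^{-1}$. Otherwise, run Algorithm 1 with
$$s=\big\lceil\max\{C_0k,\ d\bar\kappa^2/N^4\}\big\rceil .$$
This costs $\tilde O(dk\bar\kappa^2/N^4+k^2)$ queries and gives $1\le\beta\le C_0N^2$.

Put $\Sigma=\beta\Phi+Y^\top Y$. The Woodbury identity gives $\tilde H^{-1}=\beta^{-1}(I-Y\Sigma^{-1}Y^\top)$. Run $O(\log 2L)$ Richardson steps for $\Sigma$, starting from zero, with the known preconditioner $C\Phi^2$. By Lemma 6, these steps apply a symmetric matrix $\Sigma'$ with
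$$(1-1/L)\Sigma^{-1}\preceq\Sigma'\preceq\Sigma^{-1}.$$
Each step uses two products by $H$. Since $Y\Sigma^{-1}Y^\top\preceq I$, the matrix $K=\beta^{-1}(I-Y\Sigma'Y^\top)$ satisfies
$$\tilde H^{-1}\preceq K\preceq\tilde H^{-1}+(\beta L)^{-1}I .$$
Thus $K\asymp(H+\beta I)^{-1}$, and the eigenvalues of $KH$ lie in $[c/\beta,C]$.

Now $O(\sqrt\beta\log 2L)$ Chebyshev steps with preconditioner $K$ define a linear map $\mathcal S$ whose relative error in the $H$-norm is at most $1/(16\sqrt L)$. Therefore $\|I-\mathcal SH\|\le1/16$ and $\|\mathcal S\|\le17/16$. One application of $\mathcal S$ takes $\tilde O(N)$ rounds of $O(d)$ queries.

Iterate $x_{t+1}=x_t-\mathcal S\nabla f(x_t)$. While $\|x_t-x^\star\|\le1/(8\gamma)$, the Hessian on the segment $[x^\star,x_t]$ differs from $H$ by at most $1/4$. Hence
$$\|x_{t+1}-x^\star\|\le\Big(\frac1{16}+\frac{17}{64}\Big)\|x_t-x^\star\|\le\frac12\|x_t-x^\star\|. \tag{B.4}$$
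After $O(\log(L/\epsilon))$ iterations, the relative gap is at most $\epsilon/2$.

It remains to account for finite differences when $f$ is not quadratic. Their errors are $O(\gamma\mu)$ for unit bilinear forms and $O(\gamma\mu^2)$ for partial derivatives. On the event of Lemma 6, the matrices $\Omega,\Psi,\Theta$ are bounded in terms of the class parameters. So the errors in $\zeta$ and $J^q\Psi$ tend to zero uniformly as $\mu\to0$.

Let $V$ be a basis for the range of the computed product. Then (B.2) acquires one extra term, the error in that product times $\|\Theta\|$. For small $\mu$, the bound $(3\beta)^q$ remains valid. So does (B.3), after we symmetrize the computed $V^\top JV$.

Given $\Phi$, each iteration is a fixed finite sequence of sums and of products with uniformly bounded matrices. Thus (B.4) holds with an additive error that tends to zero uniformly. The same is true when $H$ is computed in full, since $H\succeq I$. For small $\mu$, the iterates stay in the ball, and the accumulated error gives $\Delta_\mu$. ∎

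### B.3 Proof of Theorem 3

Put $N_0=(dk\bar\kappa^2/b)^{1/5}$. Splitting the rounds of an $(N,Q)$-algorithm gives at most $N+Q/b$ rounds of size $b$. Theorem 2 with $N=\lceil\sqrt{\bar\kappa}+N_0\rceil$ then proves the upper bound, because $k^2\le d\le b$.

For the lower bound, put $a=\log^3d$. The hypotheses imply $k\bar\kappa^2\le d^{9/10}$ and $k\sqrt{\bar\kappa}\le d^{3/5}$.

Suppose first that $N_0\ge2a\sqrt{\bar\kappa}$, and let $N=\lfloor N_0/a\rfloor\ge\sqrt{\bar\kappa}$. Then
$$Q_\star=\frac{bN_0^5}{N^4\log^8d}\ge bN\log^7d .$$
Hence $Q_\star\ge dN+k^2$ and $cQ_\star\ge bN$. Also $CN^2\log^2d\le d\le L$. Theorem 1 gives $N_b>N$, as required.

Otherwise, it suffices to prove $N_b=\tilde\Omega(\sqrt{\bar\kappa})$. This is immediate if $\sqrt{\bar\kappa}<2a$. If not, let $N=\lfloor\sqrt{\bar\kappa}/a\rfloor$, and use Theorem 1 with the parameters
$$\bar\kappa'=N^2,\qquad k'=\lceil kN\log^9d\rceil .$$
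We have
$$k'\bar\kappa'^2\le\frac{2d}{\log^6d},\qquad k'\le2d^{3/5}\log^6d,\qquad Q_\star=\frac{dk'}{\log^8d}\ge bN\log d .$$
So its hypotheses hold, and $cQ_\star\ge bN$. Every eigenvalue of the resulting Hessian is at most $CN^2\log^2d\le\bar\kappa$. The hard quadratic therefore belongs to the original class, and $N_b>N$. ∎
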